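# A short complexity proof for the primal-dual interior-point algorithm with a parameterized hyperbolic kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound for the primal-dual interior-point method for linear optimization whose kernel function has barrier term $\coth^p t$, $p\ge 2$. The setting is the original one: a strictly feasible start within a threshold $\tau\ge1$ of the central path, and the default step size. The main point is that the default step stays in a region where the Hessian of the proximity function is at most the reciprocal of the step size. One application of Taylor's formula then replaces the theory of eligible kernel functions. With the number of barrier updates rounded up to an integer, we recover the known bound with a constant more than five times smaller.

## 1. Introduction

Consider the linear optimization problem and its dual,

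$$
(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. We assume that a strictly feasible point is available, that is, a feasible triple $(x,y,s)$ with $x,s>0$. For such a triple and $\mu>0$, put $v=\sqrt{xs/\mu}$. The triple is the $\mu$-center exactly when $v$ is the all-one vector $e$. A kernel function (KF) $\psi$ measures the deviation from this center through

$$\Psi(v)=\sum_{i=1}^n\psi(v_i).$$

It also determines the search direction, as the unique solution of

$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\,\nabla\Psi(v). \tag{1}
$$

The first two equations give $\Delta x^T\Delta s=0$. Hence the scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy

$$
d_x+d_s=-\nabla\Psi(v),\qquad d_x^Td_s=0. \tag{2}
$$

A step of size $\alpha$ preserves the equality constraints and produces

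$$
x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}, \tag{3}
$$

where the last formula assumes $x_+,s_+>0$.

Peng, Roos and Terlaky [2] used self-regular KFs to obtain large-update methods with $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. Bai, El Ghami and Roos [3] then simplified the analysis by a general scheme for *eligible* KFs, which Lesaja and Roos [5] extended to complementarity problems. Guerdouh, Chikouche and Touil [1] applied the scheme of [3] to

$$
\psi(t)=\frac{t^2-1}{2}+\frac ap\left(\coth^p t-\coth^p 1\right),\qquad a=\frac{\sinh^2 1}{\coth^{p-1}1},\qquad p\ge2. \tag{4}
$$

Their main result [1, Theorem 3.7] concerns Algorithm 1 below, with threshold $\tau\ge1$, update parameter $0<\theta<1$, accuracy $\epsilon$ and the default step size. It bounds the total number of inner iterations by

$$
\frac{72\sqrt2\,(4p+5)(p+1)}{p+2}\;\Psi_0^{\gamma}\;\frac1\theta\log\frac n\epsilon, \tag{5}
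$$

where

$$
\gamma=\frac{p+2}{2(p+1)}\in\left(\tfrac12,\tfrac23\right],\qquad \Psi_0=\frac{\theta n+2\tau+2\sqrt{2\tau n}}{2(1-\theta)}.
$$

The factor $\frac1\theta\log\frac n\epsilon$ counts updates of $\mu$ and must in general be rounded up. Theorem 3.3 proves the rounded bound, with a smaller constant, for all $0<\epsilon<n$. It also gives (5) exactly as printed for all $\epsilon\le 4n/5$ (Remark 1).

Most of the work behind (5) is imported from [3]. There, a differential inequality is integrated along the search direction, and a worst-case argument yields an auxiliary step size. That step is compared with the default one by differentiating an inverse function, and a further convexity lemma gives the decrease of $\Psi$. The update of $\mu$ is treated through a constrained maximization problem. To use this scheme, [1] verifies four eligibility conditions, two of which involve $\psi'''$.

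The proof below needs none of these steps. Its main simplification is Theorem 3.1, which obtains feasibility and decrease directly at the default step. Of the eligibility conditions, only exponential convexity and the monotonicity of $\psi''$ remain, and both can be read off a product of decreasing functions. Only elementary calculus is used without proof.

Several ingredients come from earlier work. The default step and the inequality in Theorem 3.1 are due to [3], and our contribution is the direct proof. That proof adapts an idea from gradient descent under generalized smoothness: apply the quadratic upper bound in a region where the gradient can at most double. See Li, Qian, Tian, Rakhlin and Jadbabaie [6, Lemma 3.3 and Remark 3.4]. Exponential convexity, and counting steps by a power of $\Psi$, come from [2]. The quadratic bounds in Lemma 2.1(i) appear in [4], and the devices in Lemma 2.2 are standard in this literature [2, 3].

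Throughout, $\|\cdot\|$ is the Euclidean norm, and products, quotients and square roots of vectors are componentwise. Section 2 establishes the properties of $\psi$ that we need and states the algorithm. Section 3 proves the iteration bound, and Section 4 contains closing remarks.

## 2. The parameterized kernel function and its properties

### 2.1. A technical lemma

Differentiating (4) gives

$$
\psi'(t)=t-h(t),\qquad h(t)=\left(\frac{\coth t}{\coth 1}\right)^{p-1}\left(\frac{\sinh 1}{\sinh t}\right)^{2}. \tag{6}
$$

Logarithmic differentiation of $h$ then gives

$$
\psi''(t)=1+h(t)\left(\frac{p-1}{\sinh t\cosh t}+2\coth t\right). \tag{7}
$$

In particular, $\psi(1)=\psi'(1)=0$, and $\psi'$ is strictly increasing and maps $(0,1]$ onto $(-\infty,0]$.

**Lemma 2.1.** *Let $t,u>0$.*

1. *(i) The function $\psi''$ is decreasing, and $(t-1)^2\le2\psi(t)\le\psi'(t)^2$.*
2. *(ii) $\psi(\sqrt{tu})\le\frac12\big(\psi(t)+\psi(u)\big)$.*
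3. *(iii) If $t\le1$, then $\psi''(t)\le1+\frac43(p+1)\,h(t)^{2\gamma}$.*

*Proof.* (i) Both factors of the product in (7) are positive and decreasing. So $\psi''$ is decreasing and $\psi''\ge1$, whence

$$\psi(u)\ge\psi(t)+\psi'(t)(u-t)+\tfrac12(u-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2 .$$

Take $t=1$ for the lower bound on $2\psi$, and $u=1$ for the upper bound.

(ii) The function $t\,h(t)=a\coth^{p-1}t\cdot\frac1{\sinh t}\cdot\frac t{\sinh t}$ is a product of positive decreasing functions. Hence $t\psi'(t)=t^2-t\,h(t)$ is increasing, so $z\mapsto\psi(\exp z)$ is convex. Apply this at the midpoint of $\log t$ and $\log u$.

(iii) The bracket in (7) is at most $(p+1)\coth t$. Since $\cosh t\le\cosh1$, we have $\frac{\sinh 1}{\sinh t}\ge\frac{\coth t}{\coth 1}$, and (6) gives $h(t)\ge(\coth t/\coth1)^{p+1}$. As $\coth1<\frac43$, it follows that $\coth t\le\frac43h(t)^{1/(p+1)}$. Finally, $1+\frac1{p+1}=2\gamma$. ∎

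### 2.2. Growth of $\Psi(v)$ under a barrier update

Replacing $\mu$ by $(1-\theta)\mu$ multiplies $v$ by $\beta=(1-\theta)^{-1/2}$. Only the first of the following estimates is needed for (5). The second serves for small updates.

**Lemma 2.2.** *If $0<\theta<1$, $v>0$ and $\Psi(v)\le\tau$, then*

$$
\Psi(\beta v)\le\Psi_0\qquad\text{and}\qquad\Psi(\beta v)\le\Psi_1:=\frac{p+1}{1-\theta}\left(\theta\sqrt n+\sqrt{2\tau}\right)^2 .
$$

*Proof.* Lemma 2.1(i) gives $\|v-e\|\le\sqrt{2\tau}$. Also,

$$\Psi(\beta v)\le\tau+\sum_{i=1}^n\int_{v_i}^{\beta v_i}\psi'(t)\,dt .$$

Using $\psi'(t)\le t$ and $\|v\|\le\sqrt n+\sqrt{2\tau}$, we get

$$
\Psi(\beta v)\le\tau+\frac{\theta\,(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}=\frac{\theta n+2\tau+2\theta\sqrt{2\tau n}}{2(1-\theta)}\le\Psi_0 .
$$

For the second estimate, Lemma 2.1(iii) and $p\ge2$ give $\psi''(1)\le2p+1$. Since $\psi''$ is decreasing and $\psi'\le0$ on $(0,1]$, we have $\psi'(t)\le(2p+1)\max\{t-1,0\}$. Inserting this in the same integrals yields

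$$\Psi(\beta v)\le\tau+\left(p+\tfrac12\right)\|\beta v-e\|^2 .$$

Put $R=\beta(\theta\sqrt n+\sqrt{2\tau})$. Then $\|\beta v-e\|=\beta\|v-\sqrt{1-\theta}\,e\|\le R$, because $1-\sqrt{1-\theta}\le\theta$. Moreover $\tau\le R^2/2$. Hence $\Psi(\beta v)\le(p+1)R^2=\Psi_1$. ∎

We can now state the algorithm. Given $v>0$, define $\delta$, $r\in(0,1]$ and the *default step size* $\bar\alpha$ by

$$
\delta=\|\nabla\Psi(v)\|,\qquad\psi'(r)=-2\delta,\qquad\bar\alpha=\frac1{\psi''(r)}. \tag{8}
$$

In the notation of [1], $\delta=2\sigma$ and $r=\rho(2\sigma)$, so this is the step size analyzed there.

> **Algorithm 1.**
>
> **Input:** $\tau\ge1$, $\epsilon>0$, $0<\theta<1$, and a strictly feasible $(x,y,s)$ with $\Psi(\sqrt{xs})\le\tau$. Set $\mu:=1$.
>
> **While** $n\mu\ge\epsilon$, perform an *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$ and $v:=\sqrt{xs/\mu}$.
> 2. **While** $\Psi(v)>\tau$, perform an *inner iteration*: solve (1), compute $\bar\alpha$ from (8), add $\bar\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$, and set $v:=\sqrt{xs/\mu}$.

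## 3. Complexity analysis

### 3.1. Effect of the displacement step

**Theorem 3.1.** *From a strictly feasible point with $\delta>0$, the default step leads to a strictly feasible point, and*

$$\Psi(v_+)\le\Psi(v)-\tfrac14\bar\alpha\,\delta^2 .$$

*Proof.* On $[r,\infty)$ we have $\psi''\le\psi''(r)=1/\bar\alpha$. For each $i$, we have $\psi'(v_i)\ge-\delta>\psi'(r)$. Therefore $v_i>r$, and

$$
\delta\le\psi'(v_i)-\psi'(r)\le\frac{v_i-r}{\bar\alpha},\qquad\text{that is,}\qquad v_i-\bar\alpha\delta\ge r .
$$

Let $d$ be either $d_x$ or $d_s$. By (2), $\|d_x\|^2+\|d_s\|^2=\delta^2$ and $\nabla\Psi(v)^Td=-\|d\|^2$. In particular $|d_i|\le\delta$, so the segment from $v$ to $v+\bar\alpha d$ lies in $[r,\infty)^n$. By (3), this proves strict feasibility. Taylor's formula on the segment gives

$$
\Psi(v+\bar\alpha d)\le\Psi(v)-\bar\alpha\|d\|^2+\frac{1}{2\bar\alpha}\|\bar\alpha d\|^2=\Psi(v)-\frac{\bar\alpha}2\|d\|^2 .
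$$

By (3) and Lemma 2.1(ii), $\Psi(v_+)$ is at most the average of $\Psi(v+\bar\alpha d_x)$ and $\Psi(v+\bar\alpha d_s)$. The claim follows. ∎

**Corollary 3.2.** *Every inner iteration decreases $\Psi^\gamma$ by at least $\dfrac1{56(p+1)}$.*

*Proof.* At the start of an inner iteration, Lemma 2.1(i) gives $\delta^2\ge\Psi(v)>\tau\ge1$. By (6) and (8), $h(r)=r+2\delta\le3\delta$. Since $3^{2\gamma}\le3^{4/3}<\frac92$, Lemma 2.1(iii) gives

$$\frac1{\bar\alpha}\le1+6(p+1)\delta^{2\gamma}\le7(p+1)\delta^{2\gamma}.$$

By Theorem 3.1,

$$\Psi(v)-\Psi(v_+)\ge\frac{\delta^{2(1-\gamma)}}{28(p+1)}\ge\frac{\Psi(v)^{1-\gamma}}{28(p+1)}.$$

The function $z\mapsto z^\gamma$ is concave on $[0,\infty)$ and $\gamma>\frac12$, so

$$
\Psi(v)^\gamma-\Psi(v_+)^\gamma\ge\gamma\,\Psi(v)^{\gamma-1}\big(\Psi(v)-\Psi(v_+)\big)\ge\frac1{56(p+1)}.\qquad∎
$$

### 3.2. Iteration bound of the algorithm

**Theorem 3.3.** *Let $p\ge2$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n$. Algorithm 1 with the KF (4) stops at a strictly feasible point with $n\mu<\epsilon$ and $\Psi(v)\le\tau$. The total number of inner iterations is at most*

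$$
56\,(p+1)\,\min\{\Psi_0,\Psi_1\}^{\frac{p+2}{2(p+1)}}\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil. \tag{9}
$$

*Proof.* All iterates are strictly feasible by Theorem 3.1. Each outer iteration begins with $\Psi(v)\le\tau$. By Lemma 2.2, we have $\Psi(v)\le\min\{\Psi_0,\Psi_1\}$ just after the update of $\mu$. Since $\Psi\ge0$, Corollary 3.2 allows at most $56(p+1)\min\{\Psi_0,\Psi_1\}^\gamma$ inner iterations before the inner loop ends.

The $k$-th outer iteration is entered only if $n(1-\theta)^{k-1}\ge\epsilon$. Since $-\log(1-\theta)>\theta$ and $\epsilon<n$, this forces $k-1<\frac1\theta\log\frac n\epsilon$. Multiplying the two counts gives (9). ∎

**Remark 1 (recovering the bound of [1]).** For $p\ge2$ we have $\frac{4p+5}{p+2}\ge\frac{13}4$. The leading coefficient in (5) is therefore at least

$$234\sqrt2\,(p+1)>5\cdot56\,(p+1).$$

Write $\ell=\frac1\theta\log\frac n\epsilon$. If $\ell$ is rounded up in (5), then (9) is more than five times smaller than (5) for every $\epsilon<n$. Moreover $\lceil\ell\rceil\le5\ell$ whenever $\ell\ge\frac15$, and in that case (9) implies (5) without rounding. This covers every $\epsilon\le4n/5$.

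Without rounding, (5) cannot hold for all $\epsilon<n$. Indeed, start with $xs=e$ and fix $\theta$ so close to $1$ that $n\psi(\beta)>\tau$. Then at least one inner iteration takes place for every $\epsilon<n$, whereas (5) tends to $0$ as $\epsilon\uparrow n$.

**Corollary 3.4.** *In Theorem 3.3, suppose that $\epsilon\le4n/5$ and that $\theta$ is bounded away from $1$.*

- *Large updates. If $\tau=O(n)$ and $\theta=\Theta(1)$, the number of inner iterations is $O\big(p\,n^{\frac{p+2}{2(p+1)}}\log\frac n\epsilon\big)$. For $p=\max\{2,\log n\}$ this is $O\big(\sqrt n\log n\log\frac n\epsilon\big)$.*
- *Small updates. If $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$, the number of inner iterations is $O\big(p^{3/2}\sqrt n\log\frac n\epsilon\big)$.*

*Proof.* In the first case $\Psi_0=O(n)$. If $p\ge\log n$, then $n^\gamma=\sqrt n\,n^{1/(2p+2)}\le\exp(\frac12)\sqrt n$. In the second case $\Psi_1=O(p)$, and $p^\gamma=\sqrt p\,p^{1/(2p+2)}=O(\sqrt p)$. Substitute these estimates in (9). ∎

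The small-update bound is stated in [1] with the factor $p^2$, although the estimates there also yield $p^{3/2}$.

## 4. Conclusions and remarks

The iteration bound for the KF (4) follows from the three scalar properties in Lemma 2.1. The inequality $v_i-\bar\alpha\delta\ge r$ explains the default step size: it keeps both scaled iterates positive, and it keeps them where $\psi''\le1/\bar\alpha$.

Theorem 3.1 does not use the hyperbolic form of $\psi$. Its proof applies to every exponentially convex KF for which $\psi''$ is positive and decreasing and $\psi'(t)\to-\infty$ as $t\downarrow0$. It can therefore replace the corresponding part of the scheme of [3] for those kernels too.

Since the algorithm is unchanged, we report no new numerical tests. Experiments with a practical step size can be found in [1].

## References

[1] S. Guerdouh, W. Chikouche and I. Touil, *An efficient primal-dual interior point algorithm for linear optimization problems based on a novel parameterized kernel function with a hyperbolic barrier term*, preprint, 2021. (The copy used omits its title page, so the authors, title and date are given from memory.)

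[2] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[3] Y. Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004), 101–128.

[4] Y. Q. Bai, M. El Ghami and C. Roos, A new efficient large-update primal-dual interior-point method based on a finite barrier, *SIAM J. Optim.* 13 (2003), 766–782.

[5] G. Lesaja and C. Roos, Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems, *SIAM J. Optim.* 20 (2010), 3014–3039.

[6] H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie, Convex and non-convex optimization under generalized smoothness, arXiv:2306.01264, 2023.
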